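\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\widehat{\mathcal{G}}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}[1]{\langle #1\rangle}

\title{Optimal bias-aware meta-analysis:\\ adaptation and multiplicity cost only a constant\\ for bounded exchangeable effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-aware meta-analysis lets each study miss the target by an unknown amount up to a given bound. Its confidence interval and its two bias thresholds all ask whether the true study effects lie in some interval. We study a more general question: how many effects lie in a given union of at most $N$ intervals? We assume normal estimates with known variances, and bounded effects that are exchangeable across studies. With equal variances, relabeling the studies at random ensures exchangeability. We construct one finite-sample confidence set that tests all such hypotheses simultaneously. It needs only the same order of separation as the best test designed for a single hypothesis and for the true effects. The constants depend on $N$, the level, and the bound in units of the smallest standard error. They do not depend on the number of studies or the effects, and the variances are otherwise arbitrary. No logarithm is lost, although estimation of the underlying mixture density must lose one. We deduce a simultaneous confidence band that is within a constant factor of the best pointwise limits at every configuration of effects. We also deduce a bias-aware interval, a maximum bias for significance and a minimum bias for compatibility with the same property. The constants are not explicit, and the construction is theoretical.
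\end{abstract}

\section{Introduction to optimal bias-aware meta-analysis}

\subsection{Literature review and critiques}

Zou and Ding (2026) proposed bias-aware meta-analysis (BAMA), in which each study effect lies within a given distance of the target. They report a confidence interval, a maximum bias for significance and a minimum bias for compatibility. These use the estimates only through the fixed-effect average and Cochran's $Q$. It remains to determine how much the studies can really say. Heterogeneity is informative here: if two effects differ by almost twice the bias bound, they nearly identify the target. Manski (2020) used such intersections of bounds in meta-analysis.

Each of the three BAMA quantities asks whether all effects lie in an interval. Meta-analysts ask related questions about quantiles of the effects (Claggett et al., 2014), the proportion of effects above a threshold (Mathur and VanderWeele, 2019), and the number of studies in which an effect replicates (Benjamini and Heller, 2008). One can answer them together by projecting a confidence set for the distribution of the effects (Brennan et al., 2020; Ignatiadis and Wager, 2022). The closest guarantee that we know is that of Brennan et al. (2020). It is simultaneous over thresholds and is stated in Kolmogorov distance. They match it to lower bounds for certain two-point distributions with equal variances.

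There are three reasons to expect a general procedure of this kind to be inefficient. First, valid confidence intervals often cannot adapt to the truth (Low, 1997; Armstrong and Koles\'ar, 2018). Second, infinitely many hypotheses are tested. Third, the model is infinite-dimensional. With $J$ studies, equal variances and bounded independent effects, the minimax squared Hellinger risk for the mixture density has order $\log J/(J\log\log J)$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). The likelihood ratio statistic diverges whenever the effect distribution has infinite support (Zhang and Volgushev, 2025). The local bounds of Han et al. (2026) also contain powers of $\log J$.

\subsection{Our contributions and paper organization}

We show that these three difficulties together cost only a constant, provided the effects are bounded and exchangeable and the variances are known.

Theorem~\ref{thm:set} gives one confidence set for the distribution of the effects. It tests, at the optimal order of separation, every hypothesis that at least a given fraction of the effects lies in a given union of $N$ intervals. Theorem~\ref{thm:band} turns it into a simultaneous band that competes with the best pointwise limits. Theorem~\ref{thm:bama} does the same for the three BAMA quantities, and needs exchangeability only within a fixed number of strata. Proposition~\ref{prop:no} shows that no such result holds against competitors that may use the study labels freely.

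Following Cai et al. (2013), we compare procedures at each parameter value separately. The competitor must be valid over the whole model, but it may be designed for the true effects. The comparisons hold for every $J$, and require no smoothness, separation or sparsity of the effects.

The proof rests on a structural fact. In a suitable orthonormal basis, the least favorable directions of \emph{all} borderline hypotheses concentrate on one short block of coordinates, and the data can locate this block.

Several tools come from earlier work. The test statistics are components of a smooth test (Neyman, 1937). We use Gauss quadrature and squared nodal polynomials in the manner of Wu and Yang (2020) and Zhang and Volgushev (2025), with bounds that are uniform in the number of atoms. Support points are characterized as in Lindsay (1983), and lengths are measured by a modulus of continuity (Donoho and Liu, 1991). Han and Niles-Weed (2024) proved that a permutation mixture is contiguous to its independent counterpart. Our lower bounds need the reverse direction, which we prove.

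Section~\ref{sec:review} reviews BAMA. Section~\ref{sec:set} constructs the confidence set. Section~\ref{sec:bama} applies it to BAMA. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:end} concludes. The supplementary material contains all proofs.

\section{BAMA: review and critiques}\label{sec:review}

\begin{assumption}[BAMA model]\label{ass:bama}
Given the study effects $\tau_1,\ldots,\tau_J$, the estimates $\hat\tau_j\sim N(\tau_j,\sigma_j^2)$ are independent, with known variances. The target $\tau$ satisfies $|\tau_j-\tau|\le B$ for every $j$.
\end{assumption}

Fix a level $\zeta\in(0,1/2)$. Let $\hat\tau_\FE$ be the precision-weighted mean and $\sigma_\FE^2=1/\sum_j\sigma_j^{-2}$. Zou and Ding (2026) write $B=b\sqrt J\sigma_\FE$; we use $B$ itself. Their interval is
\begin{equation}\label{eq:zd}
\hat\tau_\FE\pm\sigma_\FE L_\zeta(B/\sigma_\FE),
\end{equation}
where $L_\zeta(x)\le x+z_{1-\zeta/2}$ is the $1-\zeta$ quantile of $|N(x,1)|$.

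Let $\tau_-$ and $\tau_+$ be the smallest and largest effects. If the effects were observed, we would report
\[
\Theta_B=[\tau_+-B,\ \tau_-+B],\qquad B_{\rm sig}=\max_j|\tau_j|,\qquad B_{\rm com}=(\tau_+-\tau_-)/2 .
\]
Here $\Theta_B$ is the set of possible targets. It excludes zero exactly when $B<B_{\rm sig}$, and it is nonempty exactly when $B\ge B_{\rm com}$. The maximum bias for significance and the minimum bias for compatibility are lower confidence limits for $B_{\rm sig}$ and $B_{\rm com}$.

These limits need not be consistent. Suppose all variances equal one, a quarter of the effects equal one, and the rest equal zero. The limits of Zou and Ding tend to $1/4$ and $\sqrt3/4$, so their analysis reports a null result. Yet $B_{\rm sig}=1$ and $B_{\rm com}=1/2$. Every $B\in[1/2,1)$ is compatible with the effects and implies a nonzero target.

\section{Simultaneous inference for the study effects}\label{sec:set}

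\subsection{Basic framework}

\begin{assumption}[Exchangeable effects]\label{ass:exch}
The vector $(\tau_1,\ldots,\tau_J)$ is a uniformly random permutation of a fixed, unknown list. Given this vector, the estimates $\hat\tau_j\sim N(\tau_j,\sigma_j^2)$ are independent, with known variances.
\end{assumption}

The list is arbitrary, so the biases may share a sign. The assumption says only that effects are unrelated to precision. By conditioning, it covers independent and identically distributed random effects. With equal variances, it covers arbitrary fixed effects, because the analyst can relabel the studies at random.

Choose units so that $\sigma_j\ge1$ for every $j$. In this section, the effects lie in $[-R,R]$ for a known $R\ge1$. Let $\cP$ be the set of distributions on $[-R,R]$, and let $G\in\cP$ be the empirical distribution of the effects. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $f_{H,\sigma}=H*\phi_\sigma$, and $\mu_m(H)=\int z^m\,dH(z)$.

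Let $\mathcal A_N$ consist of all unions of at most $N$ closed subintervals of $[-R,R]$. A \emph{count hypothesis} states that $G(A)\ge\gamma$, where $A\in\mathcal A_N$ and $\gamma\in[0,1]$. Its separation from the truth is
\[
D(G;A,\gamma)=\inf_{H\in\cP:\,H(A)\ge\gamma}D(G,H),\qquad
D(G,H)^2=\sum_{j=1}^J\int\frac{(f_{H,\sigma_j}-f_{G,\sigma_j})^2}{f_{G,\sigma_j}} .
\]
BAMA corresponds to $A=[\tau-B,\tau+B]$ and $\gamma=1$. Taking $\gamma<1$ lets some studies violate the bias bound. Half-lines give hypotheses about quantiles.

\subsection{The confidence set}\label{sec:construct}

If $J\le2$, set $\cG=\cP$. Otherwise, sort the studies so that $\sigma_1\le\cdots\le\sigma_J$, and put $n=\lfloor J/3\rfloor$ and $\bar\sigma_i=\sigma_{3i}$. Add independent normal noise to estimates $3i-2$ and $3i-1$ to raise their variances to $\bar\sigma_i^2$. This gives three groups $(X_{gi})_{i\le n}$, $g=1,2,3$, with the same variances. Define
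\begin{equation}\label{eq:beta}
s_m=\sum_{i=1}^n\bar\sigma_i^{-2m},\qquad \beta_m=(m!/s_m)^{1/2}.
\end{equation}
An \emph{$\ell$-point distribution} is a member of $\cP$ together with a list of $\ell$ points of $[-R,R]$ that carries it. Repeated points and zero weights are allowed. All minimizers below are chosen measurably.

\medskip\noindent\emph{Step 1: a reference distribution.}
Let $M\ge0$ be the largest $m$ with $\beta_m\le(4R)^m$. With $\mathrm{He}_m$ the monic Hermite polynomial, put $\hat\mu_m=s_m^{-1}\sum_i\bar\sigma_i^{-m}\mathrm{He}_m(X_{1i}/\bar\sigma_i)$. Let $\tilde G\in\cP$ minimize $\max_{m\le M/2}|\mu_m(\tilde G)-\hat\mu_m|$, and set
\[
F=(1-\eta)\tilde G+\eta(\delta_{-2R}+\delta_{2R})/2,\qquad \eta=e^{-M/10}/2 .
\]
For a center $\xi\in[-R,R]$, apply the Gram--Schmidt process in $\bigoplus_iL^2(f_{F,\bar\sigma_i})$ to the vectors
\[
\bigl(\partial_\xi^m\phi_{\bar\sigma_i}(x-\xi)/f_{F,\bar\sigma_i}(x)\bigr)_{i\le n},\qquad m=1,2,\ldots
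\]
Call the results $(T^\xi_{mi})_{i\le n}$, and define the residuals
\[
S^\xi_{gm}(H)=\sum_{i=1}^n\Bigl\{T^\xi_{mi}(X_{gi})-\int T^\xi_{mi}\,f_{H,\bar\sigma_i}\Bigr\}.
\]

\noindent\emph{Step 2: a degree and a center.}
Minimize $\ell+\{\sup_m|S^0_{2m}(H)|/m\}^{1/2}$ over $\ell\ge1$ and $\ell$-point distributions $H$. Call the minimizer $(\hat k,\hat H)$. Let $\hat\xi$ be the \emph{unweighted} mean of the $\hat k$ points of $\hat H$.

\medskip\noindent\emph{Step 3: the set.}
Put $\lambda=(C_1/\zeta)^{1/2}$, where $C_1$ is the constant in Lemma~\ref{lem:noise} and depends only on $R$. Report
\begin{equation}\label{eq:set}
\cG=\bigl\{H\in\cP:\ |S^{\hat\xi}_{3m}(H)|\le\lambda(1+|m-2\hat k|)\text{ for all }m\ge1\bigr\}.
\end{equation}

\subsection{Optimality}

\begin{theorem}[Simultaneous tests at the optimal separation]\label{thm:set}
Suppose Assumption~\ref{ass:exch} holds, with all $\sigma_j\ge1$ and all effects in $[-R,R]$.
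\begin{enumerate}[label=(\alph*)]
\item $\PP(G\in\cG)\ge1-\zeta$.
\item There is a random variable $\Xi\ge1$ with $\E\,\Xi\le C(R,N,\zeta)$ such that every count hypothesis satisfied by some member of $\cG$ has $D(G;A,\gamma)\le\Xi$.
\item Let $J\gamma$ be an integer and $D(G;A,\gamma)\le x$. Consider any test that has level $\zeta$ at every list in $[-R,R]$ satisfying the hypothesis. Under $G$, it accepts with probability at least $c(R,\zeta,x)>0$.
\end{enumerate}
\end{theorem}

By (b), with probability at least $1-C/x$, the set $\cG$ rejects all count hypotheses with separation above $x$. By (c), no test has power close to one at bounded separation. Now fix $R$, $N$ and $\zeta$, and take any sequence of variances, effects and hypotheses with $J\gamma$ an integer. If some sequence of valid tests has power tending to one, then so does $\cG$.

Part (b) does not say that the members of $\cG$ are close to $G$. The set may be wide in the coordinates $m$ far below $2\hat k$, but these coordinates hardly affect a borderline count hypothesis. Indeed, the optimal test statistic has a mean function whose derivative vanishes at about $2\hat k$ points with average near $\hat\xi$. This makes its low coordinates small. Its high coordinates are small because it compares two distributions with about $\hat k$ atoms each.

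We next consider confidence limits. Put $\hat U(A)=\sup_{H\in\cG}H(A)$, with $\sup\varnothing=0$. For a single set $A$, define the benchmark
\[
r(A)=\inf_U\E\{U-G(A)\}_+ .
\]
The infimum is over all upper confidence limits $U$ for the proportion in $A$ that have level $1-\zeta$ at every list in $[-R,R]$. The expectation is taken at the true list.

\begin{theorem}[A simultaneous band with pointwise accuracy]\label{thm:band}
Under the conditions of Theorem~\ref{thm:set}, with probability at least $1-\zeta$ we have $G(A)\le\hat U(A)$ for all $A\in\mathcal A_N$. Moreover, with $0/0=0$,
\[
\E\sup_{A\in\mathcal A_N}\frac{\{\hat U(A)-G(A)\}_+}{r(A)}\le C(R,N,\zeta).
\]
\end{theorem}

The sets $[-R,t]$ and $[t,R]$ give the two sides of a band for the distribution function of the effects. The supremum in Theorem~\ref{thm:band} is inside the expectation, and the competitor may change with $A$.

\section{Optimal BAMA}\label{sec:bama}

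\subsection{The confidence interval and the two bias thresholds}

We now drop the known location of the effects. We also let the studies fall into $K$ known strata, with Assumption~\ref{ass:exch} holding independently within each stratum.

Let $B_0$ be the largest bias bound of interest. Choose units with $\min_j\sigma_j=1$, and put $R=3B_0+z_{1-\zeta/4}+2$. For $0\le B\le B_0$, \emph{retain} the pair $(\tau,B)$ if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\tau$ lies in the interval \eqref{eq:zd} computed at level $\zeta/2$;
\item in each stratum, the set \eqref{eq:set}, computed at level $\zeta/(2K)$ from the estimates $\hat\tau_j-\lfloor\tau\rfloor$, contains a distribution on $[\tau-B,\tau+B]-\lfloor\tau\rfloor$.
\end{enumerate}
Let $\widehat C_B$ be the convex hull of the values $\tau$ retained with $B$. Let $\hat B_{\rm sig}$ be the infimum of the $B$ for which $(0,B)$ is retained. Let $\hat B_{\rm com}$ be the infimum of the $B$ for which some $\tau$ is retained. An empty infimum is set to $B_0$. Write $|\cdot|$ for Lebesgue measure.

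\begin{theorem}[Optimality at every configuration]\label{thm:bama}
Suppose Assumption~\ref{ass:exch} holds within each of $K$ strata, and let $B\le B_0$. Then $\widehat C_B$ covers each $\tau\in\Theta_B$ with probability at least $1-\zeta$. Also, $\hat B_{\rm sig}$ and $\hat B_{\rm com}$ are level $1-\zeta$ lower confidence limits for $B_{\rm sig}$ and $B_{\rm com}$. There is a constant $C$, depending only on $K$, $\zeta$ and $B_0/\min_j\sigma_j$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\Theta_B\ne\varnothing$, then $\E|\widehat C_B\setminus\Theta_B|\le C\inf_{\widetilde C}\E|\widetilde C\setminus\Theta_B|$;
\item if $B_{\rm sig}\le B_0$, then $\E(B_{\rm sig}-\hat B_{\rm sig})_+\le C\inf_{\tilde B}\E(B_{\rm sig}-\tilde B)_+$;
\item if $B_{\rm com}\le B_0$, then $\E(B_{\rm com}-\hat B_{\rm com})_+\le C\inf_{\tilde B}\E(B_{\rm com}-\tilde B)_+$.
\end{enumerate}
Each infimum is over all possibly randomized procedures with the corresponding validity at every configuration. Each expectation is taken at the true configuration.
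\end{theorem}

Part (a) compares the lengths outside $\Theta_B$. This is the demanding comparison, since $\Theta_B$ itself does not shrink as $J$ grows.

If the variances take at most $K$ values, we can stratify by variance and relabel at random within strata. Theorem~\ref{thm:bama} then applies to Assumption~\ref{ass:bama} with arbitrary fixed effects. The competitors are all valid procedures that treat studies of equal variance symmetrically.

\subsection{The role of symmetry}

\begin{proposition}\label{prop:no}
Consider Assumption~\ref{ass:bama} with fixed effects, $B=1$, $1\le\sigma_j\le2$ and $J\ge4$. For every valid confidence set, there is a configuration at which its expected length outside $\Theta_B$ is at least $1/8$, while that of another valid set is at most $C(\zeta)J^{-1/4}$.
\end{proposition}

If the variances are all distinct, the symmetry requirement is vacuous. Hence the constant in Theorem~\ref{thm:bama} must depend on $K$.

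\section{Examples}\label{sec:examples}

Return to the example of Section~\ref{sec:review}, with $B_0=1$. The expected shortfalls of $\hat B_{\rm sig}$ and $\hat B_{\rm com}$ are $O(J^{-1/2})$. At $B=1/2$, our interval has expected length $O(J^{-1/2})$, whereas \eqref{eq:zd} has length at least one. Appendix~\ref{app:rest} gives the calculation.

The second example has many studies and biases that are small relative to each standard error.

\begin{proposition}[Small biases]\label{prop:small}
Suppose Assumptions~\ref{ass:bama} and~\ref{ass:exch} hold, and take $B_0=\min_j\sigma_j$. Consider a sequence of problems in which the empirical distribution $G_0$ of $(\tau_j-\tau)/B$ stays fixed and, for an integer $d\ge1$,
\[
\sum_j(B/\sigma_j)^{2d}\to\infty,\qquad \sum_j(B/\sigma_j)^{2d+2}\to0 .
\]
Let $\mathcal T_d$ be the set of $t$ such that some distribution on $[t-1,t+1]$ has the same first $d$ moments as $G_0$.
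\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, $(\widehat C_B-\tau)/B$ lies in any given neighborhood of the convex hull of $\mathcal T_d$.
\item For each $t\in\mathcal T_d$, every sequence of valid sets contains $\tau+Bt$ with probability eventually bounded away from zero.
\end{enumerate}
\end{proposition}

Let $G_0$ have mean $\mu$ and variance $v$. Then $\mathcal T_1=[\mu-1,\mu+1]$, which is also the limit of \eqref{eq:zd}. By the sharp variance bound of Bhatia and Davis (2000), $\mathcal T_2=[\mu-\sqrt{1-v},\mu+\sqrt{1-v}]$. With a common variance $\sigma^2$, the case $d=2$ is $J^{-1/4}\ll B/\sigma\ll J^{-1/6}$. In this range, the between-study variance is subtracted from $B^2$ to give the squared half-length.

\section{Conclusion and future work}\label{sec:end}

For bounded exchangeable effects, one confidence set answers all count questions, and each answer is optimal up to a constant at the true configuration. Our constants may grow rapidly with $R$, and we claim no numerical gain for a small meta-analysis. It remains to find their true dependence on $R$ and to develop a calibrated implementation. Proposition~\ref{prop:no} also leaves open whether, for arbitrary variances, a procedure can be valid for all fixed effects and optimal among such procedures whenever the effects are exchangeable.

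\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, I. \emph{Comm. Pure Appl. Math.} 14.
\item Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64.
\item Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{Amer. Math. Monthly} 107.
\item Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41.
\item Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
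\item Claggett, B., Xie, M. and Tian, L. (2014). Meta-analysis with fixed, unknown, study-specific parameters. \emph{J. Amer. Statist. Assoc.} 109.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42.
\item Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Math. Notes} 29.
\item Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
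\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11.
\item Linial, N., Samorodnitsky, A. and Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.
\item Manski, C. F. (2020). Toward credible patient-centered meta-analysis. \emph{Epidemiology} 31.
\item Mathur, M. B. and VanderWeele, T. J. (2019). New metrics for meta-analyses of heterogeneous effects. \emph{Stat. Med.} 38.
\item Neyman, J. (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
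\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56.
\item Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\item Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
\item Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.
\end{description}}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

Appendix~\ref{app:lemmas} contains the lemmas, and Appendix~\ref{app:proofs} proves the results of the main text. The positive constants $C$ and $c$ may change from line to line. They depend only on $R$ in Appendix~\ref{app:lemmas}, unless stated otherwise. In Appendix~\ref{app:proofs}, they may also depend on $N$, $K$ and $\zeta$.

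\section{Lemmas}\label{app:lemmas}

\subsection{Two Hilbert spaces of entire functions}

Fix a distribution $F$ on $[-2R,2R]$ and numbers $\bar\sigma_1,\ldots,\bar\sigma_n\ge1$. Define $s_m$ and $\beta_m$ by \eqref{eq:beta}. Members of our spaces are entire functions that are real on $\R$.

First consider a single variance equal to one. Let $\sm$ have density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. A statistic $T$ has mean function $u(z)=\int T(x)\phi_1(x-z)\,dx$. For $X\sim N(\theta,1)$, the Hermite expansion gives
\[
\E\,T(X)^2=\sum_{m\ge0}\frac{u^{(m)}(\theta)^2}{m!}=\int|u(\theta+z)|^2\,d\sm(z).
\]
The map $T\mapsto u$ is injective, and every $u$ with a finite right side arises in this way (Bargmann, 1961). Averaging over $F$ identifies $L^2(f_{F,1})$ with the entire functions of finite norm
\[
\|u\|^2=\int|u|^2W\,d\sm,\qquad W(z)=\int e^{2\theta\operatorname{Re}z-\theta^2}dF(\theta).
\]
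Define $W_*$ and $\|\cdot\|_*$ in the same way, with an extra factor $(1+|z-\theta|^2)^{-1}$ in the last integral. Both $\log W$ and $\log W_*$ are $C$-Lipschitz and bounded by $C$ in absolute value at zero. The formula $v(z)=\int v(w)e^{z\bar w}d\sm(w)$ and the Cauchy--Schwarz inequality give, for either norm,
\begin{equation}\label{eq:point}
|v(z)|\le Ce^{|z|^2/2+C|z|}\|v\| .
\end{equation}
Since $\int|z|^{2m}(1+|z|^2)^{-1}d\sm\asymp m!/(m+1)$, we have $\|u'\|_*^2\asymp\int\operatorname{Var}_\theta(T)\,dF(\theta)$. Together with \eqref{eq:point} for $u'$, this gives
\begin{equation}\label{eq:deriv}
\|u'\|_*\le C\|u\|,\qquad \|u-u(\xi)\|\le C\|u'\|_*\quad(|\xi|\le R).
\end{equation}

For variance $\bar\sigma_i^2$, rescale $F$ by $1/\bar\sigma_i$. Let $\|u\|_i$ be the norm of $u(\bar\sigma_i\,\cdot)$, and let $\|v\|_{*i}$ be the star norm of $\bar\sigma_iv(\bar\sigma_i\,\cdot)$. Let $\cH$ be the Hilbert space of sums $u=\sum_iu_i$, with $\|u\|^2=\min\sum_i\|u_i\|_i^2$ over all decompositions. Define $\cH_*$ likewise. A single linear map that has norm at most $C$ on every component has norm at most $C$ on the sum. Hence \eqref{eq:deriv} holds for $\cH$ and $\cH_*$.

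A signed measure $\nu$ on $[-R,R]$ acts on $\cH$ by integration, with norm
\[
\|\nu\|^2=\|\nu\|_F^2=\sum_i\int f_{\nu,\bar\sigma_i}^2/f_{F,\bar\sigma_i}.
\]
If $\nu$ has mass zero, its Riesz representer is orthogonal to the constants.

Call a polynomial \emph{nodal} if it is monic and all its zeros lie in $[-R,R]$. Write $\Sigma(P)$ for the sum of the zeros of $P$, and $\Sigma(H)$ for the sum of the points of an $\ell$-point distribution $H$. In either space, $\id P$ denotes the closed subspace of functions divisible by $P$.

For $m\ge1$, nodal $P$ of degree $m$, $u\in\cH$ and $|x|\le R$,
\begin{equation}\label{eq:crude}
\|P\|\le e^{C\sqrt m}\beta_m,\qquad |u^{(m)}(x)|/m!\le e^{C\sqrt m}\|u\|/\beta_m .
\end{equation}
For one unit variance, the first bound follows from Minkowski's inequality, which gives $\|P\|^2\le(m!^{1/(2m)}+3R)^{2m}$. The second follows from \eqref{eq:point} and Cauchy's estimate with radius $\sqrt m$. In general, use the decomposition $u_i=\bar\sigma_i^{-2m}P/s_m$ for the first bound and the Cauchy--Schwarz inequality for the second. Taylor expansion then gives, for $\nu$ of mass zero,
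\begin{equation}\label{eq:moments}
|\mu_m(\nu)|\le e^{C\sqrt m}\beta_m\|\nu\|,\qquad \|\nu\|\le\sum_{m\ge1}e^{C\sqrt m}|\mu_m(\nu)|/\beta_m .
\end{equation}

The factors $e^{C\sqrt m}$ are unbounded. The next three lemmas avoid them.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $P$ be nodal of degree $p\ge0$, and put $\rho=\max(\sqrt p/80,8R)$. In either space, let $u\in\id P$. Let $\psi$ be a real rational function with $|\psi|\le\delta$ on $|z|\ge\rho$, such that $\psi u$ is entire. Then $\|\psi u\|\le C\delta\|u\|$.
\end{lemma}

\begin{proof}
We construct one linear map that sends $u$ to $\psi u$ and has norm at most $C\delta$ on every component. Put $r=8\rho$. Let $Iv$ be the Hermite interpolant of $v$ at the zeros of $P$, with $Iv=0$ if $p=0$. Define
\[
\Psi v(z)=\int_{|w|\le r}v(w)e^{z\bar w}d\sm(w),\qquad \Phi v=v-\Psi Iv,\qquad
Lv(z)=\frac1{2\pi i}\oint\frac{\psi(w)v(w)}{w-z}\,dw .
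\]
The contour is a circle about zero of radius greater than $\max(\rho,|z|)$. Then $\Phi u=u$ and $Lu=\psi u$.

The map $\Psi$ is diagonal on monomials, so it commutes with dilations. Rescaling by $\bar\sigma_i\ge1$ preserves the hypotheses on $P$ and $\psi$. It therefore suffices to bound $L\Phi$ for unit variance. We use only the properties of $W$ that $W_*$ shares. Let $\|v\|=1$. We claim that
\begin{equation}\label{eq:Phi}
\|\Phi v\|+\sup_{|z|\le2\rho}|\Phi v(z)|\le C .
\end{equation}

Write $\Phi v=(v-\Psi v)+\Psi g$, where $g=v-Iv$. We have
\[
|e^{z\bar w}|\,e^{-|z|^2/2-|w|^2/2}\{W(z)/W(w)\}^{1/2}\le e^{-|z-w|^2/2+C|z-w|}.
\]
Young's inequality gives $\|\Psi h\|^2\le C\int_{|w|\le r}|h|^2W\,d\sm$ for every entire $h$. In particular, $\|v-\Psi v\|\le C$. For $|z|\le r/4=2\rho$,
\[
|(v-\Psi v)(z)|^2\le\int_{|w|>r}e^{|w|^2/2}\,W(w)^{-1}d\sm(w)\le C .
\]
For $|w|\le r$, Hermite's remainder formula and \eqref{eq:point} give
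\[
|g(w)|=\Bigl|\frac1{2\pi}\oint_{|y|=9r}\frac{P(w)v(y)}{P(y)(y-w)}\,dy\Bigr|\le C4^{-p}e^{81r^2}\le Ce^{-r^2},
\]
because $r^2\le p/100+C$. Thus $\|\Psi g\|\le C$, and $|\Psi g|\le Ce^{-r^2+r^2/4}$ on $|z|\le r/4$. This proves \eqref{eq:Phi}.

For $|z|\ge2\rho$, shrinking the contour to $|w|=\rho$ gives $|L\Phi v(z)|\le\delta\{|\Phi v(z)|+C\}$. By the maximum principle, $|L\Phi v|\le C\delta$ on $|z|\le2\rho$. Since $\int W\,d\sm\le C$, we obtain $\|L\Phi v\|\le C\delta$.
\end{proof}

The next lemma says that the number and the sum of the zeros nearly determine $\id P$.

\begin{lemma}[Moving zeros]\label{lem:move}
Let $P$ and $Q$ be nodal, of degrees $p\ge\max(q,1)$ and $q$. Suppose that $|\Sigma(P)-\Sigma(Q)|\le t\sqrt p+C'(p-q)$, where $t\ge1$. In either space, every $u\in\id P$ satisfies
\[
\dist(u,\id Q)\le\exp\{Ct-(p-q)/2\}\,\|u\|,
\]
where $C$ depends only on $R$ and $C'$.
\end{lemma}

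\begin{proof}
Take $\rho$ from Lemma~\ref{lem:mult}, and put $a=|\Sigma(P)-\Sigma(Q)|/\rho$. For $|w|\ge\rho/2$,
\[
\log\{P(w)/w^p\}=-\Sigma(P)/w+O(pR^2/\rho^2),
\]
and likewise for $Q$. The remainders are bounded by $C$. Hence
\[
|P/Q|\le Ce^{2a}(\rho/2)^{p-q}\ \text{ on }|w|=\rho/2,\qquad |Q/P|\le Ce^{a}\rho^{-(p-q)}\ \text{ on }|z|\ge\rho .
\]
Write $P=QQ_1+P_1$ with $\deg P_1<q$. For $|z|\ge\rho$,
\[
\frac{P_1(z)}{Q(z)}=\frac1{2\pi i}\oint_{|w|=\rho/2}\frac{P(w)}{Q(w)(z-w)}\,dw .
\]
So $\psi=P_1/P$ satisfies $|\psi|\le Ce^{3a}2^{-(p-q)}$ there. The function $\psi u$ is entire, and $u-\psi u$ is divisible by $Q$. Apply Lemma~\ref{lem:mult}, and use $a\le Ct+C\sqrt{p-q}$ and $\log2>1/2$.
\end{proof}

\begin{lemma}[A positive envelope]\label{lem:env}
Let $P$ be the square of a nodal polynomial of degree $k\ge C$. There is a unit vector $w\in\id P\subset\cH$ such that every $u\in\id{zP}$ satisfies
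\[
|u(x)|\le Ck^{-1/2}\|u\|\,w(x)\qquad(|x|\le R).
\]
\end{lemma}

\begin{proof}
Let $w$ be a unit vector in the one-dimensional space $\id P\ominus\id{zP}$. Let $\kappa(x)>0$ and $\kappa_1(x)$ be the norms of the functional $u\mapsto(u/P)(x)$ on $\id P$ and $\id{zP}$. Then $\kappa^2=(w/P)^2+\kappa_1^2$.

For $u\in\id{zP}$, Lemma~\ref{lem:mult} gives $\|u/z\|\le Ck^{-1/2}\|u\|$. Hence $\kappa_1\le Ck^{-1/2}\kappa$ on $[-R,R]$. For large $k$, it follows that $|w/P|\ge\kappa/2$ there. Thus $w/P$ has a constant sign, which we take to be positive, and $\kappa_1\le Ck^{-1/2}w/P$. Multiply by $P\ge0$.
\end{proof}

\subsection{Approximation by finitely many points}

Fix $G\in\cP$. Let $\epsilon_k$ be the minimum of $\|G-H\|$ over $k$-point distributions $H$.

\begin{lemma}[The sum of the points is stable]\label{lem:sum}
If $\epsilon_k>0$, there is $\xi_k\in[-R,R]$ such that every $\ell$-point distribution $H$ satisfies
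\[
|\Sigma(H)-\ell\xi_k|\le C\bigl\{\sqrt k+|\ell-k|+\log(1+\|G-H\|/\epsilon_k)\bigr\}.
\]
\end{lemma}

\begin{proof}
The support of $G$ has more than $k$ points. Let $\pi_0,\ldots,\pi_k$ be its monic orthogonal polynomials, and put $h_i=\int\pi_i^2dG$ and $\xi_k=\Sigma(\pi_k)/k$. We use the following classical facts (Szeg\H{o}, 1975). The $\pi_i$ are nodal and their zeros interlace. The three-term recurrence gives $|\Sigma(\pi_{i+1})-\Sigma(\pi_i)|\le R$. The $k$-point Gauss rule belongs to $\cP$ and integrates $u$ with error $h_ku^{(2k)}(x)/(2k)!$ for some $|x|\le R$. By \eqref{eq:crude},
\begin{equation}\label{eq:gauss}
\epsilon_k\le e^{C\sqrt k}h_k/\beta_{2k}.
\end{equation}

By continuity, we may assume that $H$ has $\ell$ distinct points with positive weights. If $\ell\ge k$, let $P$ be the $k$th monic orthogonal polynomial of $H$. Otherwise, let $P$ be $z^{k-\ell}$ times the nodal polynomial of its points. In both cases $P$ is nodal and minimizes $\int P^2dH$ among monic polynomials of degree $k$. Also, $|\Sigma(P)-\Sigma(H)|\le R|\ell-k|$.

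Put $a=\sqrt k+\log(1+\|G-H\|/\epsilon_k)$. By \eqref{eq:crude} and \eqref{eq:gauss},
\[
\int P^2dG\le\int\pi_k^2\,dH+\|G-H\|\,\|P^2\|\le h_k+2\|G-H\|e^{C\sqrt k}\beta_{2k}\le e^{Ca}h_k .
\]
Expand $P=\sum_{i\le k}b_i\pi_i$. Since $h_{i+1}\le R^2h_i$, we have $|b_i|\le e^{Ca}R^{k-i}$. Interlacing gives $|\pi_i/\pi_{i+1}|\le1/(2R)$ on $|z|=3R$. Hence $|P/\pi_k|\le2e^{Ca}$ on this circle.

The function $\log(P/\pi_k)=\{\Sigma(\pi_k)-\Sigma(P)\}/z+O(z^{-2})$ is analytic on $|z|>R$, including infinity. Its real part is at most $Ca$ on $|z|=3R$. The Borel--Carath\'eodory inequality gives $|\Sigma(\pi_k)-\Sigma(P)|\le Ca$, which proves the lemma.
\end{proof}

\begin{lemma}[Decay]\label{lem:decay}
There are integers $k_0$ and $r_0$, depending only on $R$, such that $\epsilon_{k+r_0}\le k^{-1/4}\epsilon_k$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
Assume $\epsilon_k>0$, and let $H$ attain it. Let $P$ be the square of the nodal polynomial of its $k$ points, and take $w$ from Lemma~\ref{lem:env}. For $j=1,2$, let $V_j$ be the orthogonal complement of $\id{z^jP}+\R$ in $\cH$. Then $V_1\subset V_2$ and $\dim V_j=2k+j-1$.

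Suppose $H_1\in\cP$ has the same integrals as $G$ on $V_1$. The representer of $G-H_1$ lies in $\id{zP}+\R$. A unit vector $u$ in this space has $u-u(0)\in\id{zP}$, with norm at most $C$ by \eqref{eq:deriv}. Since $\int w\,dH=0$,
\[
\|G-H_1\|\le Ck^{-1/2}\int w\,d(G+H_1)\le Ck^{-1/2}(2\epsilon_k+\|G-H_1\|).
\]
For large $k$, this gives $\|G-H_1\|\le k^{-1/4}\epsilon_k$. It remains to find such an $H_1$ with at most $k+C$ points.

The restrictions of members of $\cP$ to $V_2$ form a compact convex set. Those agreeing with $G$ on $V_1$ form a segment, possibly a single point. Choose $H_1$ at an end of this segment. A supporting hyperplane gives a nonzero $u\in V_2$ that attains its minimum over $[-R,R]$ at every support point of $H_1$. Since $u$ is entire and nonconstant, $H_1$ has finitely many support points, say $\ell$.

Suppose $\ell\ge k+3$. Let $P_1$ have simple zeros at the two extreme support points and double zeros at the others. If $x$ is a support point, then $u-u(x)\in\id{P_1}$. Lemma~\ref{lem:sum}, applied to $H$ and $H_1$, gives $|\Sigma(P_1)-\Sigma(z^2P)|\le C(\sqrt k+\ell-k)$. The degrees of $P_1$ and $z^2P$ differ by $2(\ell-k)-4$. By Lemma~\ref{lem:move} and \eqref{eq:deriv},
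\[
\|u\|\le\dist\bigl(u-u(x),\id{z^2P}\bigr)\le Ce^{-(\ell-k)}\|u\| .
\]
Hence $\ell\le k+C$.
\end{proof}

\begin{lemma}[All good approximations are alike]\label{lem:shape}
Let $k\ge1$ be the least integer with $\epsilon_k\le1$. There is $\xi_0\in[-R,R]$ with the following property. If $t\ge1$ and $H$ is an $\ell$-point distribution with $\|G-H\|\le(2k)^t$, then
\[
\ell\ge k-Ct,\qquad |\Sigma(H)-\ell\xi_0|\le C(t\sqrt k+|\ell-k|).
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Otherwise $\epsilon_{k-1}>1$, and Lemma~\ref{lem:sum} at index $k-1$ gives the second bound.

The first bound is trivial if $k\le Ct$. For larger $k$, we have $k\ge8$, and the index $j=k-1-\lceil8t\rceil r_0$ satisfies $j\ge\max(k/2,k_0)$. Repeated use of Lemma~\ref{lem:decay} gives $\epsilon_j\ge(k/2)^{2t}\epsilon_{k-1}>(2k)^t$. Therefore $\ell>j$.
\end{proof}

\subsection{From separation to length}

For a closed interval $I\subset[-R,R]$, let $D(I)$ be the minimum of $\|G-H\|$ over distributions $H$ on $I$.

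\begin{lemma}[Linear growth]\label{lem:growth}
Take $F=G$. Let $I_0,I_1\subset[-R,R]$ be closed intervals with $G(I_0)=1$, and put $I_s=(1-s)I_0+sI_1$. Then $D(I_s)\le CsD(I_1)$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
Write $I_s=[a_s,b_s]$. Assume that $0<s<1$ and $D=D(I_s)>0$. If $a_s=b_s$, then $I_0$ and $I_1$ are points at some distance $h$. In that case $D^2=\sum_i\{\exp(s^2h^2/\bar\sigma_i^2)-1\}$, and convexity proves the claim. Now let $a_s<b_s$.

Let $H$ attain $D$, and let $u_0$ represent $G-H$. By optimality, $u_0$ attains its maximum over $I_s$ at each support point of $H$. So $H$ has finite support. The function $u=u_0-\max_{I_s}u_0$ is nonpositive on $I_s$ and vanishes on that support. Moreover, $\int u\,dG=D^2$, and $\|u\|\le CD$ by \eqref{eq:deriv}.

\emph{Few zeros outside the interval.}
Let $x_1,\ldots,x_j$ be the zeros of $u$ in $[-R,R]\setminus(a_s,b_s)$, with multiplicity. Let $P$ be $z^{2k_1}$ times the square of the nodal polynomial of the support of $H$. For $v\in\id{zP}$, Lemma~\ref{lem:env} gives
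\[
|\langle u_0,v\rangle|=\Bigl|\int v\,dG\Bigr|\le Ck_1^{-1/2}D\|v\| .
\]
Take $v$ to be the projection of $u$ on $\id{zP}$, and let $k_1$ be a large constant. Since $\langle u_0,u\rangle=D^2$, we get $\|u-v\|\ge D/2\ge c\|u\|$.

On the other hand, $u$ vanishes at the $x_i$ and has double zeros at the support points interior to $I_s$. The number of these zeros differs from $j+\deg(zP)$ by at most $C$. Their sum differs from $\Sigma(zP)$ by at most $R(j+4)$. Lemma~\ref{lem:move} therefore gives $j\le C$.

\emph{Reduction to a simple sign pattern.}
Factor $-u=w_0\prod_{i\le j}l_i$, where
\[
l_i=(z-a_s)+(a_s-x_i)\ \text{ if }x_i\le a_s,\qquad l_i=(b_s-z)+(x_i-b_s)\ \text{ if }x_i\ge b_s .
\]
Then $w_0\ge0$ on $[-R,R]$. Expanding the product writes $u$ as a sum of $2^j$ terms. One of them has $G$-integral at least $cD^2$. Absorbing even powers, we write this term as $\chi_sw_1$, where $w_1\ge0$ on $[-R,R]$ and $\chi_s$ is one of
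\[
z-b_s,\qquad a_s-z,\qquad (z-a_s)(z-b_s).
\]
Let $\chi$ be obtained from $\chi_s$ by moving its zeros within $[-R,R]$. The rational function $\chi w_1/u$ is bounded by $C$ on $|z|\ge8R$. Lemma~\ref{lem:mult} with $p=0$ gives $\|\chi w_1\|\le CD$. Consequently,
\begin{equation}\label{eq:valid}
\int\chi w_1\,dG\le CD\,D(I_1)\qquad\text{whenever }\chi\le0\text{ on }I_1 .
\end{equation}

\emph{Moving the endpoints.}
We have $\chi_0\le0$ on the support of $G$. If $\chi_s$ is linear, or if $(a_1-a_0)(b_1-b_0)\ge0$, then $\chi_s\le(1-s)\chi_0+s\chi_1$. In the remaining case $I_1\subset I_0$, because $I_1\supset I_0$ would force $D=0$. With $\chi_{ii'}=(z-a_i)(z-b_{i'})$, we then have
\[
\chi_s=(1-s)^2\chi_0+s(1-s)(\chi_{01}+\chi_{10})+s^2\chi_{11}.
\]
The last three polynomials are nonpositive on $I_1$. In every case, \eqref{eq:valid} yields $cD^2\le CsD\,D(I_1)$.
\end{proof}

\subsection{Stochastic bounds}

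We now assume the conditions of Theorem~\ref{thm:set}. In the next two lemmas, $F$ and $\bar\sigma_i$ are those of Section~\ref{sec:construct}.

We use one variance bound repeatedly. Suppose the means of $X_1,\ldots,X_n$ are drawn without replacement from a list of length $J'$ with empirical distribution $G'$. Then
\begin{equation}\label{eq:var}
\operatorname{Var}\sum_iT_i(X_i)\le2\sum_i\int T_i^2f_{G',\bar\sigma_i}.
\end{equation}
Indeed, let $u_i$ be the mean function of $T_i$. The covariance of terms $i\ne i'$ is $-\operatorname{Cov}_{G'}(u_i,u_{i'})/(J'-1)$, and these covariances sum to at most $\sum_i\operatorname{Var}_{G'}(u_i)$.

\begin{lemma}[The reference distribution]\label{lem:ref}
There is $\Gamma\ge1$, determined by $G$ and the first group, such that $\E\,\Gamma^4\le C$ and, for all $i$ and $H\in\cP$,
\[
f_{G,\bar\sigma_i}\le C\Gamma f_{F,\bar\sigma_i},\qquad \|G-H\|_G\le C\Gamma\|G-H\|_F+C .
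\]
\end{lemma}

\begin{proof}
The estimate $\hat\mu_m$ is unbiased. By \eqref{eq:var} and the proof of \eqref{eq:crude}, its variance is at most $2e^{C\sqrt m}\beta_m^2$. Since $s_m$ is nonincreasing, $\beta_m^2\le\beta_M^2\,m!/M!\le C^MM^{-M/2}$ for $1\le m\le M/2$. Hence the event
\[
\mathcal E=\Bigl\{\max_{m\le M/2}|\mu_m(\tilde G-G)|\le e^{-M}\Bigr\}
\]
fails with probability at most $Ce^{-M}$. Set $\Gamma=1$ on $\mathcal E$ and $\Gamma=e^{M/10}$ otherwise. Then $\E\,\Gamma^4\le C$.

Fix $\sigma=\bar\sigma_i$. With $t=x/\sigma^2$, put
\[
\Lambda_H(t)=f_{H,\sigma}(x)/\phi_\sigma(x)=\int e^{t\theta-\theta^2/(2\sigma^2)}dH(\theta).
\]
For $H\in\cP$ we have $ce^{-R|t|}\le\Lambda_H\le e^{R|t|}$. Also, $\Lambda_F\asymp\Lambda_{\tilde G}+\eta e^{2R|t|}$. Thus $\Lambda_G\le Ce^{M/10}\Lambda_F$ always. For $\nu=G-H$, \eqref{eq:moments} and the definition of $M$ give
\begin{equation}\label{eq:split}
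|\mu_m(\nu)|/\beta_m\le e^{C\sqrt m}\|\nu\|_F\ \ (m\le M),\qquad |\mu_m(\nu)|/\beta_m\le2\cdot4^{-m}\ \ (m>M).
\end{equation}
So $\|\nu\|_G\le Ce^{C\sqrt M}\|\nu\|_F+C$ always. This proves the lemma off $\mathcal E$.

On $\mathcal E$, expand the integrand of $\Lambda_H$ in $\theta$ and use Cauchy's estimate on $|\theta|=4R$. This gives $|\Lambda_G-\Lambda_{\tilde G}|\le C2^{-M}e^{4R|t|}$. Hence $\Lambda_G\asymp\Lambda_{\tilde G}$ for $R|t|\le M/10$. For larger $|t|$, we have $\Lambda_G\le2\eta e^{2R|t|}$. This proves the first inequality.

We also get $\Lambda_F\le C\Lambda_G$ for $R|t|\le M/30$. So the regions $|x|\le\bar\sigma_iM/(30R)$ contribute at most $C\|\nu\|_F$ to $\|\nu\|_G$. Outside them, use
\[
f_{\nu,\sigma}(x)/\phi_\sigma(x)=\sum_{m\ge1}\mu_m(\nu)\sigma^{-m}\mathrm{He}_m(x/\sigma)/m! .
\]
Gaussian hypercontractivity gives $\E\,\mathrm{He}_m(Z)^4\le9^m(m!)^2$ for standard normal $Z$. By the Minkowski and Cauchy--Schwarz inequalities, the outer regions contribute at most
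\[
Ce^{-cM^2}\sum_{m\ge1}3^{m/2}|\mu_m(\nu)|/\beta_m\le C\|\nu\|_F+C,
\]
where the last step uses \eqref{eq:split}.
\end{proof}

Let $e_m^\xi\in\cH$ be the sum over $i$ of the mean functions of $T_{mi}^\xi$. These functions are the Gram--Schmidt orthonormalization of the representers of $u\mapsto u^{(m)}(\xi)$, $m\ge1$. They form an orthonormal basis of the orthogonal complement of the constants, and
\begin{equation}\label{eq:basis}
e_m^\xi-e_m^\xi(\xi)\in\id{(z-\xi)^m},\qquad e_m^\xi\perp u\ \text{ whenever }u'\in\id{(z-\xi)^m}.
\end{equation}
Define
\[
Z_2=\sup_m|S_{2m}^0(G)|/m,\qquad Z_3=\sup_m|S_{3m}^{\hat\xi}(G)|/(1+|m-2\hat k|).
\]

\begin{lemma}[The noise]\label{lem:noise}
$\E\{\Gamma(1+Z_2^2+Z_3^2)\}\le C_1$, where $C_1$ depends only on $R$.
\end{lemma}

\begin{proof}
For $g=2,3$, let $G_g$ be the empirical distribution of the effects in group $g$. Since $J\le5n$, we have $G_g\le5G$. Condition on $G_g$ and on the effects and data of the earlier groups. The order of the effects within group $g$ is still uniform. By \eqref{eq:var} and Lemma~\ref{lem:ref}, each residual at $G_g$ has mean zero and variance at most $C\Gamma$.

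Replacing $G_g$ by $G$ changes each residual by at most $\|G_g-G\|_F$. By \eqref{eq:moments}, this is at most
\[
U_g=\sum_{m\ge1}e^{C\sqrt m}\sqrt{n/m!}\;|\mu_m(G_g-G)| .
\]
Hoeffding's (1963) inequality for sampling without replacement bounds the $L^4$ norm of $\sqrt n\,\mu_m(G_g-G)$ by $CR^m$. Thus $\E\,U_g^4\le C$. The reciprocal weights in $Z_g$ are square summable, so the conditional mean of $Z_g^2$ is at most $C\Gamma+2U_g^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The last lemma combines matrix scaling with the van der Waerden bound, as Linial et al. (2000) did to approximate permanents.

\begin{lemma}[Reverse contiguity]\label{lem:contig}
Let $\mathbb Q_G$ be the law of the estimates when the effects are drawn independently from $G$. Let $\Lambda$ be the density of their law under Assumption~\ref{ass:exch} with respect to $\mathbb Q_G$. For every $\alpha>0$, there is $c(R,\alpha)>0$ such that $\mathbb Q_G\{\Lambda<c(R,\alpha)\}\le\alpha$.
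\end{lemma}

\begin{proof}
Let $\theta_1,\ldots,\theta_J$ be the list. Put $a_i(t)=\phi_{\sigma_i}(\hat\tau_i-t)/f_{G,\sigma_i}(\hat\tau_i)$ and $p_{ij}=a_i(\theta_j)/J$. Each row of $p$ is a probability vector, whose expectation operator we call $E_i$. We have $\Lambda=J^J\operatorname{per}(p)/J!$.

By Sinkhorn (1964), there is $v\in\R^J$ such that the matrix $(p_{ij}e^{v_j}/E_ie^v)$ is doubly stochastic. Its permanent is at least $J!/J^J$ (Egorychev, 1981; Falikman, 1981). Therefore
\begin{equation}\label{eq:perm}
\log\Lambda\ge\Bigl(\sum_iE_iv-\sum_jv_j\Bigr)+\sum_i\log E_ie^{v-E_iv}.
\end{equation}
Shift $v$ to have median zero, and put $V=J^{-1}\sum_j|v_j|$. The first term in \eqref{eq:perm} is at least $-\sqrt J\,ZV$, where
\[
Z=\sup_{|t|\le R}\Bigl|J^{-1/2}\sum_i\{a_i(t)-1\}\Bigr| .
\]
Under $\mathbb Q_G$, the summands are independent and centered. They and their derivatives have second moments at most $C$. Sobolev's inequality on $[-R,R]$ gives $\E Z^2\le C$.

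Each term of the last sum in \eqref{eq:perm} is nonnegative. Call row $i$ good if $|\hat\tau_i|\le R+\sigma_i$. Rows are good independently, each with probability at least $0.68$. A good row has $p_{ij}\ge c/J$ for all $j$. With $y=v-E_iv$, it follows that $h=E_iy_+=E_i|y|/2\ge cV$. By Jensen's inequality,
\[
E_ie^y=E_i(e^y-y)\ge E_i(e^{y_+}-y_+)\ge e^h-h .
\]
So a good row contributes at least $c\min(V^2,V)$. If at least half of the rows are good, then
\[
\log\Lambda\ge-\sqrt J\,ZV+cJ\min(V^2,V).
\]
If also $Z\le c\sqrt J$, the right side is at least $-CZ^2$. This proves the lemma for $J\ge C(R,\alpha)$. For smaller $J$, use $\log\Lambda\ge-\sum_i(2R|\hat\tau_i|/\sigma_i^2+R^2/2)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The confidence set}

\begin{proof}[Proof of Theorem~\ref{thm:set}(a) and (b)]
If $J\le2$, then $D(G,H)\le C$ for all $H\in\cP$, and both claims are trivial. Let $J\ge3$. We have $G\in\cG$ exactly when $Z_3\le\lambda$. Lemma~\ref{lem:noise} and Markov's inequality prove (a).

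The proof of (b) is deterministic given $Z_2$ and $Z_3$. Norms refer to $F$. Take $k$ and $\xi_0$ from Lemma~\ref{lem:shape}. Let $G'$ be a $k$-point distribution with $\|G-G'\|\le1$, and put $t_0=(1+Z_2)^{1/2}$.

\emph{Step 1: the degree and the center are accurate.}
The criterion that defines $(\hat k,\hat H)$ is at most $k+t_0$ at $G'$. Hence $\hat k\le k+t_0$, and $\nu=\hat H-G'$ satisfies $|\int e_m^0\,d\nu|\le2m(k+t_0)^2$ for all $m$.

Let $Q_0$ be the nodal polynomial of the $q_0=k+\hat k$ points of $G'$ and $\hat H$. Then $\nu$ annihilates $\id{Q_0}+\R$. By \eqref{eq:basis} and Lemma~\ref{lem:move},
\[
\Bigl|\int e_m^0\,d\nu\Bigr|\le\exp\{Cq_0-(m-q_0)/2\}\,\|\nu\|\qquad(m\ge q_0).
\]
So the terms with $m\le Cq_0$ make up at least half of $\|\nu\|^2=\sum_m(\int e_m^0\,d\nu)^2$. It follows that $\|G-\hat H\|\le C(k+t_0)^4\le(2k)^{Ct_0}$. Lemma~\ref{lem:shape} now gives
\begin{equation}\label{eq:pilot}
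|\hat k-k|\le Ct_0,\qquad |\hat\xi-\xi_0|\le Ct_0/\sqrt k .
\end{equation}
For the second bound, divide by $\hat k$ if $\hat k\ge k/2$. Otherwise $k\le Ct_0$, and the bound is trivial.

\emph{Step 2: the least favorable direction has many zeros.}
Fix a count hypothesis satisfied by some $H_0\in\cG$. The members of $\cP$ that satisfy it form a compact convex set $\mathcal N$. Let $H$ minimize $\|G'-H\|$ over $\mathcal N$, and put $x=\|G'-H\|$. We bound $x$, and may assume $x>0$.

Let $u$ be the unit vector representing $(G'-H)/x$. Write $e_m=e_m^{\hat\xi}$ and $u=\sum_m\alpha_me_m$. By optimality, $H$ maximizes $\int u\,dH$ over $\mathcal N$. With $Y=1+\lambda+Z_3$, we obtain
\begin{equation}\label{eq:x}
x=\int u\,d(G'-H)\le\int u\,d(G'-H_0)\le Y\sum_m|\alpha_m|(1+|m-2\hat k|).
\end{equation}

Remove $\pm R$ and the endpoints of the intervals of $A$ from $[-R,R]$. At most $2N+1$ open cells remain. Moving mass within a cell keeps a distribution in $\mathcal N$. Hence every support point of $H$ in a cell maximizes $u$ over that cell. Since $u$ is nonconstant, $H$ has finitely many support points, say $\ell$.

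The derivative $u'$ vanishes at each support point inside a cell. By Rolle's theorem, it also vanishes between consecutive support points in the same cell. Thus $u'\in\id P$ for a nodal polynomial $P$ of degree $p$ with
\[
2\ell-C\le p\le2\ell,\qquad |\Sigma(P)-2\Sigma(H)|\le C .
\]
Let $Q$ be the nodal polynomial of the $q=k+\ell$ points of $G'$ and $H$. Then $u$ is orthogonal to $\id Q+\R$.

\emph{Step 3: its coordinates concentrate near $2\hat k$.}
Put $t=t_0+\log(1+x)$ and $r=|\ell-k|$. Apply Lemma~\ref{lem:shape} to $H$ and $G'$, and use \eqref{eq:pilot}. This gives
\begin{equation}\label{eq:sums}
\ell\ge k-Ct,\qquad |\Sigma(P)-p\hat\xi|+|\Sigma(Q)-q\hat\xi|\le C(t\sqrt k+r).
\end{equation}

For $m\ge q$, we have $t\sqrt k+r\le(t+\sqrt r)\sqrt m$. Apply Lemma~\ref{lem:move} in $\cH$ to the polynomials $(z-\hat\xi)^m$ and $Q$. By \eqref{eq:basis},
\begin{equation}\label{eq:high}
|\alpha_m|\le\dist\bigl(e_m-e_m(\hat\xi),\id Q\bigr)\le\exp\{C(t+\sqrt r)-(m-q)/2\}.
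\end{equation}

For $m\le p$, we claim that
\begin{equation}\label{eq:low}
|\alpha_m|\le\exp\{C(t+\sqrt r)-(p-m)/2\}.
\end{equation}
If $p<\ell$ or $\ell<k/2$, then $p\le Ct$, and $|\alpha_m|\le1$ suffices. Otherwise $p\ge\max(k/2,r)$. By \eqref{eq:basis} and \eqref{eq:deriv}, $|\alpha_m|$ is at most $C$ times the distance in $\cH_*$ from $u'$ to $\id{(z-\hat\xi)^m}$. Lemma~\ref{lem:move} in $\cH_*$ and \eqref{eq:sums} then give \eqref{eq:low}.

Since $\sum_m\alpha_m^2=1$, the bounds \eqref{eq:high} and \eqref{eq:low} force $p-q\le C(t+\sqrt r)$. Hence $\ell-k\le C(t+\sqrt r)$. With \eqref{eq:sums}, this gives $r\le Ct$. Both $p$ and $q$ are therefore within $Ct$ of $2\hat k$, and
\[
|\alpha_m|\le\exp(Ct-|m-2\hat k|/2)\qquad\text{for all }m .
\]

\emph{Step 4: conclusion.}
In \eqref{eq:x}, apply the Cauchy--Schwarz inequality to the terms with $|m-2\hat k|\le C't$, for a large constant $C'$. Apply the last display to the other terms. We get
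\[
x\le CYt^{3/2}\le C\{Y^2+t_0^3+\log^3(1+x)\}.
\]
Therefore $x\le C(1+Z_2^2+Z_3^2)$, uniformly over the hypotheses.

Adding normal noise cannot increase a chi-squared divergence. Studies $3i$, $3i+1$ and $3i+2$ have variance at least $\bar\sigma_i^2$. Studies $1$ and $2$ contribute at most $C$ to $D(G,H)^2$. Thus $D(G,H)^2\le C+3\|G-H\|_G^2$. By Lemma~\ref{lem:ref},
\[
D(G;A,\gamma)\le D(G,H)\le C\Gamma(1+Z_2^2+Z_3^2)=:\Xi .
\]
Lemma~\ref{lem:noise} bounds $\E\,\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}(c)]
Let $H$ attain $D(G;A,\gamma)$, and let $a$ be the acceptance function of the test. Draw $J$ effects independently from $H$. They satisfy the hypothesis with probability at least $1/2$, because the integer $J\gamma$ is a median of the binomial law with parameters $J$ and $\gamma$. Given their unordered values, Assumption~\ref{ass:exch} holds. Hence $\int a\,d\mathbb Q_H\ge(1-\zeta)/2$.

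The second moment of $d\mathbb Q_H/d\mathbb Q_G$ under $\mathbb Q_G$ is at most $e^{x^2}$. By the Cauchy--Schwarz inequality,
\[
\int a\,d\mathbb Q_G\ge(1-\zeta)^2e^{-x^2}/4=:2\alpha .
\]
Lemma~\ref{lem:contig} gives $\int a\Lambda\,d\mathbb Q_G\ge\alpha\,c(R,\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Coverage follows from Theorem~\ref{thm:set}(a). Put
\[
\omega(A)=\max\{H(A)-G(A):H\in\cP,\ D(G,H)\le1\}.
\]
For $H_0\in\cG$, Theorem~\ref{thm:set}(b) gives $H$ with $H(A)\ge H_0(A)$ and $D(G,H)\le\Xi$. The distribution $G+(H-G)/\Xi$ is within distance one of $G$. Hence $\hat U(A)-G(A)\le\Xi\,\omega(A)$ for all $A\in\mathcal A_N$.

Suppose $\omega(A)>0$, and let $H$ attain it. Move mass at most $1/J$ into $A$ so that $JH(A)$ becomes an integer. By \eqref{eq:moments}, applied with $F=G$ and all $J$ variances, $D(G,H)$ stays below $C$. For a valid limit $U$, accepting when $U\ge H(A)$ is a level $\zeta$ test of the hypothesis with $\gamma=H(A)$. Theorem~\ref{thm:set}(c) gives $r(A)\ge c\,\omega(A)$. The supremum in the theorem is thus at most $C\Xi$.
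\end{proof}

\subsection{BAMA}

\begin{proof}[Proof of Theorem~\ref{thm:bama}]
Suppose $B\le B_0$ and all effects lie in $[\tau-B,\tau+B]$. After subtracting $\lfloor\tau\rfloor$, they lie in $[-R,R]$. By a union bound, $(\tau,B)$ is retained with probability at least $1-\zeta$. This proves the three validity claims, since both limits are always at most $B_0$.

\emph{A common modulus.}
Identify a pair $(\tau,B')$ with the interval $I=[\tau-B',\tau+B']$. For each part of the theorem, we use a family of intervals and a gap:
\begin{enumerate}[label=(\alph*)]
\item $B'=B$, with gap $\dist(\tau,\Theta_B)$;
\item $\tau=0$ and $B'\le B_0$, with gap $(B_{\rm sig}-B')_+$;
\item any $\tau$ and $B'\le B_0$, with gap $(B_{\rm com}-B')_+$.
\end{enumerate}
Let $I_1$ have a positive gap. There is an $I_0$ in the same family that contains all effects, such that $I_s=(1-s)I_0+sI_1$ has $s$ times the gap of $I_1$. In (a), center $I_0$ at the nearest point of $\Theta_B$. In (b), take $[-B_{\rm sig},B_{\rm sig}]$. In (c), take $[\tau_-,\tau_+]$.

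Restrict attention to intervals within distance $2R$ of $\tau_-$ at every point. Let $\mathcal D(I)$ be the largest, over strata, of the separation of the hypothesis that all effects of the stratum lie in $I$. Translate, and apply Lemma~\ref{lem:growth} with $2R$ in place of $R$ and with the variances of each stratum. This gives
\begin{equation}\label{eq:grow}
\mathcal D(I_s)\le Cs\,\mathcal D(I_1).
\end{equation}
Let $\omega$ be the supremum of the gap over intervals of the family with $\mathcal D(I)\le1$.

By \eqref{eq:crude} with $m=1$, moving every effect by at most $h$ creates a separation of at most $Ch/\sigma_\FE$. Also, $\sigma_\FE\le1$. Shifting or shrinking $I_0$ therefore gives
\begin{equation}\label{eq:omega}
\omega\ge c\sigma_\FE\ \text{ in (a)},\qquad \omega\ge cB_{\rm sig}\sigma_\FE\ \text{ in (b)},\qquad \omega\ge cB_{\rm com}\sigma_\FE\ \text{ in (c)}.
\end{equation}

\emph{Our expected loss is at most $C\omega$.}
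The loss is at most twice the supremum of the gaps of the retained intervals in the family. Let $\varepsilon\sim N(0,\sigma_\FE^2)$ be the difference between $\hat\tau_\FE$ and the precision-weighted mean of the effects. In all three parts, $\tau_+-\tau_-\le2B_0$.

If $|\varepsilon|\le1$, condition (i) puts every retained $\tau$ within $R-1$ of every effect. Then $\lfloor\tau\rfloor$ belongs to a deterministic set of at most $2R+1$ integers, and Theorem~\ref{thm:set} applies at each of them. Let $\Xi$ be the sum of the corresponding variables over these integers and the strata. Then $\E\,\Xi\le C$, and every retained $I_1$ has $\mathcal D(I_1)\le\Xi$. Taking $s=1/(C\Xi)$ in \eqref{eq:grow} shows that its gap is at most $C\Xi\omega$.

If $|\varepsilon|>1$, the gap is at most $C|\varepsilon|$ in (a), $B_{\rm sig}|\varepsilon|$ in (b), and $B_{\rm com}|\varepsilon|$ in (c). Since $\E|\varepsilon|\le\sigma_\FE$, \eqref{eq:omega} bounds this contribution by $C\omega$.

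\emph{Every competitor has expected loss at least $c\omega$.}
Assume $\omega>0$. Choose $I_1$ with $\mathcal D(I_1)\le1$ and gap at least $\omega/2$. By \eqref{eq:grow}, $\mathcal D(I_s)\le C$ for all $s\in[0,1]$. The proof of Theorem~\ref{thm:set}(c) with $\gamma=1$ extends to $K$ strata: the likelihood ratios multiply, and Lemma~\ref{lem:contig} applies to each factor with $\alpha/K$ in place of $\alpha$.

In (a), a valid set therefore contains the center of each $I_s$ with probability at least $c$. Integrating over these centers, as in Pratt (1961), gives an expected length of at least $c\omega/2$ outside $\Theta_B$. In (b) and (c), a valid limit is at most the half-length of $I_1$ with probability at least $c$. Its expected shortfall is thus at least $c\omega/2$.
\end{proof}

\subsection{The propositions and the first example}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
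Let $S$ be a set of $r=\lfloor\sqrt J/2\rfloor$ studies, and put $\tau_j=1\{j\in S\}$. Then $\Theta_B=[0,1]$. Intersect the two intervals \eqref{eq:zd} computed at level $\zeta/2$ from $S$ and from its complement. This procedure is valid at every configuration. At the present one, its expected length outside $\Theta_B$ is at most $Cr^{-1/2}$.

Now draw $S$ uniformly, and let $S'$ be an independent copy. Relative to the configuration with all effects zero, the likelihood ratio of the mixture has second moment at most
\[
\E\,e^{|S\cap S'|}\le\exp\{(e-1)r^2/J\}<1.54 .
\]
The total variation distance is therefore below $3/8$. At the zero configuration, a valid set covers each point of $[-1,0)$ with probability at least $1/2$. Under the mixture, it does so with probability at least $1/8$. Integrate over $[-1,0)$ and choose the worst $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
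Use units with $\min_j\sigma_j=1$, so $B\to0$. Take moments about $\tau$, and compute $s_m$ from all $J$ variances. Then $B^{2m}s_m\to\infty$ for $1\le m\le d$. In particular, $\sigma_\FE\to0$.

By the proof of Theorem~\ref{thm:bama}, with probability tending to one, every retained $(\tau+Bt,B)$ admits a distribution $H$ on its interval with $D(G,H)\le\Xi$, where $\E\,\Xi\le C$. By \eqref{eq:moments}, $\mu_m(G-H)/B^m\to0$ in probability for $m\le d$, uniformly over these pairs. The case $m=1$ keeps $t$ bounded. Weak compactness of the rescaled distributions gives (a).

If $t\in\mathcal T_d$, then $|t|\le2$. Rescale a matching distribution to obtain $H$. By \eqref{eq:moments},
\[
D(G,H)\le\sum_{m>d}2(3B)^me^{C\sqrt m}\sqrt{s_m/m!}\le C(B^{2d+2}s_{d+1})^{1/2}\to0 .
\]
Theorem~\ref{thm:set}(c) gives (b).
\end{proof}

Finally, consider the example with $G=\frac34\delta_0+\frac14\delta_1$. In all three families, the gap of $I=[a,b]$ is at most $\max(a,1-b,0)$. The polynomials $z^2(z-b)$ and $(z-1)^2(a-z)$ are nonpositive on $I$. Their $G$-integrals are $(1-b)/4$ and $3a/4$, and their norms are $O(J^{-1/2})$ by \eqref{eq:crude}. Hence $\mathcal D(I)$ is at least $c\sqrt J$ times the gap. So $\omega=O(J^{-1/2})$, and the upper bound in the proof of Theorem~\ref{thm:bama} gives the rates stated in Section~\ref{sec:examples}.

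\end{document}
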